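# Minimax Suboptimality of Deterministic First-Order Control for Time-Varying Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A controller that optimizes online can evaluate its model only a limited number of times per sample. We determine the closed-loop cost of this limit for unconstrained linear-quadratic control of time-varying plants of arbitrary dimension, with system matrices of norm at most two. The controller may be any deterministic algorithm that makes $W$ matrix-vector queries to single stages of the model per sample. Let $\gamma^{-2}$ bound the Hessian of the dual problem from below, so that $\gamma$ acts as the square root of a condition number, and let $\gamma$ be large. If $W$ is below a constant multiple of $\gamma$, no controller has a bounded worst-case ratio to the optimal cost. For $W=\gamma^\beta$ with $\beta>1$, the best worst-case ratio is $\gamma^{\rho(\beta)+o(1)}$, where $\rho(\beta)=\sum_{i\ge0}\max\{0,2-(2-2^{-i})\beta\}$. Above order $\gamma^2\log^2\gamma$, the best relative suboptimality gap is $\exp(-\Theta(\sqrt W/\gamma))$. The middle regime is attained by a multirate predictive controller, which is exponentially stabilizing with $\mathcal O(\gamma\log^3\gamma)$ queries per sample.

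## I. Introduction

Model predictive control (MPC) replaces the offline design of a feedback law by repeated online optimization. For large or time-varying plants, this is often done with first-order methods, which access the model through forward and adjoint evaluations. Only a limited number of evaluations fit into one sampling period. The designer must divide them between looking further ahead and iterating longer, and the closed loop pays for whatever remains unresolved.

Karapetyan, Balta, Iannelli and Lygeros [1] bound this payment, the suboptimality gap, for policies that converge linearly to an incrementally stabilizing benchmark. Their stated purpose is to quantify the tradeoff between computation and closed-loop cost, and to guide the distribution of a limited budget over time. An upper bound for a given algorithm, however, does not show how much of the loss is unavoidable. This leads to two questions.

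1. *What is the smallest suboptimality gap that any algorithm can guarantee with a given budget per sample?*
2. *How should the budget be spread over the prediction horizon, and over time, to attain it?*

We answer both for unconstrained, time-varying linear-quadratic problems with normalized system matrices, and for deterministic first-order policies. The budget $W$ counts queries to single stages of the model, so horizon length and iteration count are paid for in the same unit. The worst case is taken over plants of all dimensions whose conditioning is bounded by a parameter $\gamma$. In this setting, the contributions are the following.

a) *We determine the minimax ratio of closed-loop to optimal cost. Up to constant factors and a factor $\log^3W$ in the budget, it is infinite for $W<\gamma$ and otherwise equals*
$$\max\Big\{1,\frac{\gamma^2}{W}\Big\}\cdot\max\Big\{1,\frac{\gamma^2}{W^{3/2}}\Big\}\cdot\max\Big\{1,\frac{\gamma^2}{W^{7/4}}\Big\}\cdots .$$

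b) *We construct a multirate MPC scheme that attains this ratio in the same sense. It is exponentially stabilizing with a budget nearly linear in $\gamma$, whereas every policy needs a budget of order $\gamma^2$ to guarantee a constant ratio.*

c) *For budgets above order $\gamma^2\log^2\gamma$, we show that the minimax relative gap decays exponentially in $\sqrt W/\gamma$, and no faster.*

Sufficient conditions for the stability of MPC with finitely many iterations are given in [3]–[5]. Iteration counts for a prescribed open-loop accuracy are certified in [6], and closed-loop cost bounds appear in [1], [2]. These results cover constraints or nonlinearities, but they analyze a prescribed iteration on a fixed horizon. Many also use terminal ingredients computed offline, with which feasibility can already imply stability [7]. Here all access to the model is charged. Regret bounds such as [8] quantify the effect of the horizon when each problem is solved exactly. On the converse side, data-rate and rate-cost theorems [9], [10] limit communication, and the lower bound of [11] concerns controllers that learn only from their own trajectory. We are not aware of earlier matching bounds on closed-loop cost in terms of model evaluations per sample.

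Several of our tools have precedents.

- The lower bounds use the resisting oracle and chain matrices of Nemirovsky and Nesterov [12], [13]. The new step is to embed many chains in one plant so that successive wrong decisions compound while the conditioning stays bounded.
- Our inner solver is a variant of the multi-timescale primal-dual method of Zhang and Jaillet [14]. Calling different oracles at different rates also appears in [15].
- Multi-level iterations [16] and coarsened horizons [17] are established ways of saving work in MPC. Our scheme retains every stage and varies how often it is queried.
- Our dyadic schedule resembles zero-delay convolution [18], and feeding back the residual of an approximate response is familiar from system level synthesis [19].
- The recursion behind the exponents $2-2^{-i}$ also occurs in batched bandits [20].

Section II sets up the problem, and Section III states and interprets the bounds. Section IV constructs the hard plants, and Section V constructs the controllers.

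*Notation*: The non-negative integers are denoted by $\mathbb N$. The symbol $\|\cdot\|$ stands for the Euclidean norm, the $\ell^2$ norm of a sequence, and the induced operator norms. Standard basis vectors are written $e_i$, the Kronecker product is $\otimes$, and $\log$ is the natural logarithm. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

## II. Preliminaries and Problem Setup

Consider the plant and cost
$$x_{k+1}=A_kx_k+B_ku_k,\qquad J=\sum_{k=0}^\infty\big(\|x_k\|^2+\|u_k\|^2\big),\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Positive definite stage weights reduce to this form by a change of coordinates. A finite horizon $T$ corresponds to $A_k=0$ and $B_k=0$ for $k\ge T$.

For an initial time $s$ and a square-summable sequence $z=(z_k)_{k\ge s}$, with $z_k=(x_k,u_k)$, define
$$(G_sz)_s=x_s,\qquad (G_sz)_{k+1}=x_{k+1}-A_kx_k-B_ku_k,\quad k\ge s.$$
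Thus $G_sz=r$ says that $z$ is a trajectory with initial state $r_s$ and forcing $r_{s+1},r_{s+2},\dots$.

**Assumption 1.** (Conditioning). *For a given $\gamma\ge1$, the plant satisfies*

i. *$\|A_k\|\le2$ and $\|B_k\|\le2$ for all $k\in\mathbb N$,*

ii. *for all $s\in\mathbb N$ and all square-summable $r$,*
$$\phi_s(r):=\min\{\|z\|\mid G_sz=r\}\le\gamma\|r\|.\tag{2}$$

Let $\mathcal P(\gamma)$ be the class of such plants, of all dimensions. Condition ii holds for some $\gamma$ whenever a bounded linear feedback makes the plant uniformly exponentially stable. It is equivalent to $G_sG_s^\top\succeq\gamma^{-2}I$. Since $\|G_s\|\le1+\sqrt8<4$, the dual Hessian $G_sG_s^\top$ has its spectrum in $[\gamma^{-2},16]$.

**Benchmark policy**: The benchmark $\mu^\star$ is the optimal feedback for (1). Its cost from state $x$ at time $s$ is the quadratic form
$$V_s(x)=\phi_s\big((x,0,0,\dots)\big)^2\le\gamma^2\|x\|^2 .$$

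**Suboptimal policy**: A *query* consists of a stage $k$ and vectors $(x,u,\lambda)$. Its answer is
$$\big(A_kx+B_ku,\ A_k^\top\lambda,\ B_k^\top\lambda\big).$$

**Definition 1.** *A policy with budget $W\in\mathbb N$ is a deterministic algorithm that knows $n,m,\gamma$ and $W$. At each time $t$, it measures $x_t$, makes at most $W$ adaptively chosen queries to arbitrary stages, and outputs $u_t$. Its memory and its other computations are unrestricted.*

For example, $\ell$ gradient, accelerated gradient or primal-dual iterations on a horizon of $N$ stages use $\mathcal O(N\ell)$ queries. The definition permits arbitrary warm starts, variable horizons, and computations that extend over many samples.

Following [1], the suboptimality gap of a policy $\mu$ is $\mathcal R^\mu(x_0)=J(x_0,\mu)-V_0(x_0)$. We study its minimax relative value
$$\mathcal R^\star(\gamma,W):=\inf_{\mu\text{ with budget }W}\ \sup_{\mathcal P(\gamma),\ x_0\ne0}\ \frac{\mathcal R^\mu(x_0)}{V_0(x_0)},$$
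which is non-increasing in $W$. The supremum over dimensions describes plants that are too large for their matrices to be recovered column by column and factorized.

## III. Suboptimality Gap Analysis

For $W\ge\gamma\ge1$, define
$$\Psi(\gamma,W):=\prod_{i=0}^\infty\max\big\{1,\gamma^2W^{2^{-i}-2}\big\}=\sup_{q\in\mathbb N}\Big(\frac\gamma W\Big)^{2q}W^{2-2^{1-q}}.\tag{3}$$
The two expressions agree because the terms $\gamma^2W^{2^{-i}-2}$ are non-increasing in $i$. For $W<\gamma$, set $\Psi(\gamma,W)=\infty$. The function $\Psi$ is non-increasing in $W$, and a comparison of factors gives
$$\Psi(\lambda\gamma,\lambda^2W)\le\Psi(\gamma,W),\qquad\lambda\ge1.\tag{4}$$

### A. Minimax Bounds

**Theorem 1.** *There is an absolute constant $C$ such that, for the class $\mathcal P(\gamma)$ and the policies of Definition 1, the following hold for all $\gamma\ge C$ and $W\ge2$.*

i. *The minimax cost ratio satisfies*
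$$\frac14\,\Psi(\gamma,CW)\ \le\ 1+\mathcal R^\star(\gamma,W)\ \le\ 64\,\Psi\Big(\gamma,\frac{W}{C\log^3W}\Big).$$

ii. *If $W\ge C\gamma^2\log^2\gamma$, then*
$$e^{-C\sqrt W/\gamma}\le\mathcal R^\star(\gamma,W)\le e^{-\sqrt W/(2\gamma)}.$$

The theorem rests on two supporting results, which are proved in Sections IV and V and in the appendix.

**Theorem 2.** (Lower bounds). *Let $\gamma\ge1350$.*

i. *If $W+1\le\gamma/12$, then for every policy with budget $W$ and every $T\geq1$, there are a time-invariant plant in $\mathcal P(\gamma)$ and a unit vector $x_0$ for which $\|x_T\|\ge(3/2)^T/\sqrt\gamma$.*

ii. *If $W\ge\gamma$, then $1+\mathcal R^\star(\gamma,W)\ge\frac14\Psi(\gamma/1350,W)$.*

iii. *For all $W\ge1$, $\mathcal R^\star(\gamma,W)\ge\gamma^{-C}e^{-C\sqrt W/\gamma}$.*

**Theorem 3.** (Upper bounds). *Let Assumption 1 hold.*

i. *Let $\Lambda$ be a power of two, let $p=1+\log_2\Lambda$, and suppose that $\Lambda\ge200\sqrt p\,\gamma$. The linear policy of Section V-B has budget $3p^2\Lambda$ and satisfies*
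$$J(x_0,\mu)\le64\,\Psi(200\sqrt p\,\gamma,\Lambda)\,V_0(x_0).\tag{5}$$
*For the disturbed plant $x_{k+1}=A_kx_k+B_ku_k+w_{k+1}$, with $w_0:=x_0$, the same policy gives*
$$\|x_k\|\le16\Lambda\gamma\sum_{t=0}^k2^{-(k-t)/(2\Lambda)}\|w_t\|.\tag{6}$$

ii. *Let $N=\lfloor\sqrt{W/2}\rfloor$ and $\delta=20\gamma^4e^{-N/\gamma}$. If $\delta\le1/2$, there is a policy with budget $W$ such that $\mathcal R^\mu(x_0)\le2\delta V_0(x_0)$ on all of $\mathcal P(\gamma)$.*

*Proof of Theorem 1.* If $W\le\gamma/13$, then Theorem 2.i and $V_0(x_0)\le\gamma^2$ give $\mathcal R^\star=\infty$. Otherwise $13W\ge\gamma$, and Theorem 2.ii together with (4) yields
$$1+\mathcal R^\star(\gamma,W)\ge1+\mathcal R^\star(\gamma,13W)\ge\tfrac14\Psi(\gamma,13\cdot1350^2W).$$

The upper bound in i is trivial unless $W/(C\log^3W)\ge\gamma$. In that case, take the largest power of two $\Lambda$ with $3p^2\Lambda\le W$. Then $p\le1+\log_2W$ and $\Lambda\ge W/(6(p+1)^2)$. For large $C$, it follows that
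$$\frac{\Lambda}{200^2p}\ge\frac{W}{C\log^3W}\ge\gamma .$$
Theorem 3.i therefore applies, and (4) with $\lambda=200\sqrt p$ gives the claim.

Part ii follows from Theorems 2.iii and 3.ii. The condition $\sqrt W/\gamma\ge\sqrt C\log\gamma$ allows the powers of $\gamma$ to be absorbed into the exponentials, where the upper bound uses $1/\sqrt2>1/2$. ∎

For polynomial budgets, the two bounds have the same exponent.

**Corollary 1.** *For every fixed $\beta>1$,*
$$\lim_{\gamma\to\infty}\frac{\log\big(1+\mathcal R^\star(\gamma,\lceil\gamma^\beta\rceil)\big)}{\log\gamma}=\rho(\beta):=\sum_{i=0}^\infty\max\big\{0,\ 2-(2-2^{-i})\beta\big\}.$$

*Proof.* In both bounds of Theorem 1.i, the second argument of $\Psi$ is $\gamma^{\beta+o(1)}$. Since $\beta>1$, the number of factors in (3) that exceed one stays bounded. Taking logarithms gives the result. ∎

### B. Interpretation of the Bounds

The exponent $\rho$ is piecewise linear, with infinitely many breakpoints accumulating at $\beta=1$.

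| Budget exponent $\beta$ | Cost ratio exponent $\rho(\beta)$ |
|---|---|
| $\beta\ge2$ | $0$ |
| $4/3\le\beta\le2$ | $2-\beta$ |
| $8/7\le\beta\le4/3$ | $4-5\beta/2$ |
| $16/15\le\beta\le8/7$ | $6-17\beta/4$ |
| $\beta\downarrow1$ | tends to $2$ |
| $\beta<1$ | the ratio is unbounded |

Stability and near-optimality thus have different computational thresholds. The least budget with a finite worst-case gap lies between $\gamma/C$ and $C\gamma\log^3\gamma$. A constant cost ratio requires a budget of order $\gamma^2$. A relative gap $\varepsilon\le\gamma^{-C}$ requires, and is attained with, a budget of order $\gamma^2\log^2(1/\varepsilon)$. This is consistent with the geometric decay in the iteration count found in [1], where the horizon is fixed and the benchmark is MPC with the same horizon.

Informally, each factor of $\Psi$ represents one irreversible decision. By time $t$, a policy has made about $Wt$ queries, enough to examine $\sqrt{Wt}$ stages with $\sqrt{Wt}$ iterations each. A decision based on this information can raise the cost by a factor $\gamma^2/(Wt)$, and the consequences appear about $\sqrt{Wt}$ samples later. The recursion $t\mapsto\sqrt{Wt}$, started at $t=1$, produces the factors in (3).

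## IV. Hard Plants for First-Order Policies

This section constructs plants whose relevant features cannot be discovered before an input is due.

### A. Preliminaries on Resisting Oracles

We use the classical argument of [12], [13] in the following form. In one *round*, a deterministic algorithm submits at most $d$ vectors $y\in\mathbb R^{(d+1)N}$ and receives $Dy$ and $D^\top y$ for each of them.

**Lemma 1.** *Let $M\in\mathbb R^{N\times N}$ be tridiagonal. Up to $N-1$ rounds can be answered so that, whenever they stop, there is a matrix $U=[v_1\ \cdots\ v_N]$ with orthonormal columns and $v_1=e_1$ for which*

i. *all answers agree with $D=UMU^\top$, whatever the value of $M_{NN}$,*

ii. *all submitted vectors are orthogonal to $v_N$.*

*Proof.* On receiving round $i$, choose a unit vector $v_{i+1}$ orthogonal to $v_1,\dots,v_i$ and to all vectors submitted so far. The dimension permits this. When the rounds stop, choose the remaining columns in the same way.

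For a vector $y$ from round $i$, only the first $i$ entries of $U^\top y$ can be nonzero. Hence $UMU^\top y$ and $UM^\top U^\top y$ are determined by $v_1,\dots,v_{i+1}$ and do not involve $M_{NN}$. ∎

For $\epsilon\in\{0,1\}$, define $M_\epsilon$ by $M_\epsilon e_i=e_i-e_{i+1}$ for $i<N$, and $M_\epsilon e_N=\epsilon e_N$. Let $D_\epsilon=UM_\epsilon U^\top$ and $\mathbf 1=\sum_iv_i$. Then $\|D_\epsilon\|\le2$, and
$$D_1\mathbf 1=e_1,\qquad D_0^\top\mathbf 1=0,\qquad e_1-D_0\sum_{i=1}^N\Big(1-\frac iN\Big)v_i=\frac{\mathbf 1}N.\tag{7}$$

A *gate* maps a vector $a$ and an input $u$ to
$$b=a\otimes e_1+(I\otimes D_\epsilon)u .$$
We call it *draining* if $\epsilon=1$ and *blocked* if $\epsilon=0$. By (7), a draining gate admits an input with $b=0$. At a blocked gate, $(I\otimes\mathbf 1^\top)b=a$ for every input, so
$$\|b\|\ge\|a\|/\sqrt N,\tag{8}$$
and the last identity in (7) gives an input that attains equality. In both cases, this *minimizing input* is linear in $a$ and has norm at most $\sqrt N\|a\|$. By Lemma 1, the type of a gate can be left undecided for $N-1$ queries.

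### B. Main Results

*Proof of Theorem 2.i.* Let $N=(W+1)T+1$, $\vartheta=1-3/\gamma$, $x_0=v_1$, and
$$A=2I,\qquad B=I-\vartheta\sum_{i=1}^{N-1}v_{i+1}v_i^\top .$$
Then $\|B\|\le2$ and $\|B^{-1}\|\le\gamma/3$. The choice $x_k=r_k$, $u_k=-2B^{-1}r_k$ solves $G_sz=r$ with $\|z\|^2\le(1+4\gamma^2/9)\|r\|^2$. Hence the plant lies in $\mathcal P(\gamma)$.

Treat each query and each of the inputs $u_0,\dots,u_{T-1}$ as a round of Lemma 1. There are at most $N-1$ rounds, so $U$ can be chosen with $v_N^\top u_k=0$ for all $k<T$. The vector $\zeta=\sum_i\vartheta^{N-i}v_i$ satisfies $B^\top\zeta=v_N$ and $\|\zeta\|^2\le\gamma$. Consequently,
$$\zeta^\top x_T=2^T\zeta^\top x_0=(2\vartheta^{W+1})^T\ge(3/2)^T,$$
because $\vartheta^{W+1}\ge1-3(W+1)/\gamma\ge3/4$. ∎

For Theorem 2.ii, we connect $q$ *modules* in series. Set $\Gamma=\gamma/14$ and take positive integers
$$N_1\le\dots\le N_q=N_{q+1}\le\Gamma.$$
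Let $g_i=2^{L_i}$ be the largest power of two not exceeding $\Gamma/\sqrt{N_{i+1}}$.

Module $i$ starts at time $t_i$ from a state $\xi_i$, where $t_1=0$ and $\xi_1=x_0\in\mathbb R$. It contains $2N_i$ *lines*, indexed by $(j,\pm)$ with $1\le j\le N_i$. Numbering stages from $t_i$, it acts as follows.

1. Stage $0$ places $\xi_i/(2\sqrt{N_i})\pm u^j$ on line $(j,\pm)$. Here $u^j$ is an input of the same dimension as $\xi_i$.
2. Stages $1,\dots,j-1$ copy the contents of lines $(j,\pm)$.
3. Stage $j$ passes each of these two lines through its own gate, with $N=N_i$. One gate is draining and the other is blocked.
4. The next $L_i$ stages double the contents of both lines. The remaining stages, up to stage $N_i+L_i$, copy them.

The contents of all lines at time $t_{i+1}=t_i+N_i+L_i+1$ form $\xi_{i+1}$. The final state $\xi_{q+1}$ is held for $N_{q+1}$ samples and then mapped to zero.

Padding with zero rows and columns gives constant dimensions, and all stage matrices have norm at most two. The only undetermined data are the matrices $U$ and the gate types. Different pairs of gates belong to different stages.

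**Lemma 2.** *For every choice of the matrices $U$ and the gate types, this plant belongs to $\mathcal P(\gamma)$ and satisfies $V_0(1)\le4N_1$.*

*Proof.* Consider the linear feedback that chooses $u^j=\pm\xi_i/(2\sqrt{N_i})$ so that the blocked line receives nothing, and applies the minimizing input at every gate. Without forcing, it removes $\xi_i$ within module $i$. The cost of the initial state, the inputs $u^j$, the line contents and the gate inputs is at most
$$\big(1+\tfrac14+N_i+N_i\big)\|\xi_i\|^2\le4N_i\|\xi_i\|^2.\tag{9}$$
This proves the bound on $V_0$. The right-hand side also bounds the cost of the final hold, with $i=q+1$.

Next, apply forcing of total norm $\varrho$ to a single line of module $i$, at times $t_i+1,\dots,t_{i+1}$. Write $N=N_i$, $N'=N_{i+1}$ and $g=g_i$, so that $g\sqrt N\le g\sqrt{N'}\le\Gamma$. The response has four parts.

- Before the gate, the content has norm at most $\sqrt N\varrho$. These states and the gate input cost at most $2N^2\varrho^2\le2\Gamma^2\varrho^2$.
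- The gate passes on a vector of norm at most $\varrho$. After $l$ doublings, the content, including further forcing, has norm at most $2^l(1+\sqrt{4/3})\varrho\le3\cdot2^l\varrho$. These states cost at most $12g^2\varrho^2\le12\Gamma^2\varrho^2$.
- During the final copying stages, the norm is at most $(3g+\sqrt N)\varrho$. The cost is at most $N(3g+\sqrt N)^2\varrho^2\le16\Gamma^2\varrho^2$.
- By (9), removing the contribution to $\xi_{i+1}$ costs at most $4N'(3g+\sqrt N)^2\varrho^2\le64\Gamma^2\varrho^2$.

The lines are orthogonal within the module, and (9) depends only on $\|\xi_{i+1}\|$. Hence the response to all forcing $r^{(i)}$ in module $i$ has squared norm at most $94\Gamma^2\|r^{(i)}\|^2$. It is confined to module $i$ and its successor.

The same bound holds for the initial state, by (9). It also holds for forcing during the hold, whose squared gain is at most $N_{q+1}^2$. At most two of these responses are nonzero at any time, so their sum has squared norm at most $188\Gamma^2\|r\|^2\le\gamma^2\|r\|^2$. Forcing in the remaining coordinates produces an orthogonal response of gain one. Since the feedback is causal, the estimate holds from every initial time $s$. ∎

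*Proof of Theorem 2.ii.* Put $\gamma'=\gamma/1350$, and let $q$ be the number of integers $i\ge1$ with $W^{1-2^{-i}}<\gamma'$. This number is finite because $W\ge\gamma$. The claim is trivial if $q=0$, so let $q\ge1$ and choose
$$N_i=\big\lceil16W^{1-2^{-i}}\big\rceil\le17W^{1-2^{-i}}\le\Gamma,\qquad1\le i\le q .$$

For $2\le i\le q$, we have $W^{2^{-i}}>W/\gamma'\ge1350$, and hence $N_i\ge2N_{i-1}$. Moreover, every $L_j$ satisfies $L_j\le\log_2\gamma\le N_1$. It follows that $t_i+1\le1+3\sum_{j<i}N_j\le7N_{i-1}$, and therefore
$$W(t_i+1)\le119\,W^{2-2^{1-i}}\le N_i^2/2.\tag{10}$$
The same inequality holds for $i=1$.

Fix a policy and set $x_0=1$. Answer the queries to each gate stage using Lemma 1, separately for its two gates. If a stage of module $i$ receives an $N_i$-th query, fix its gates in any consistent way and answer truthfully from then on.

The states up to time $t_i$ do not depend on the gates of module $i$ or of later modules. By (10), at least $N_i/2$ gate pairs of module $i$ are still undecided when $u_{t_i}$ is applied. In each such pair, the two line contents add up to $\xi_i/\sqrt{N_i}$, so one of them has norm at least $\|\xi_i\|/(2\sqrt{N_i})$. Declare the gate on that line blocked and the other draining, and fix their matrices $U$.

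By (8), whatever inputs follow,
$$\|\xi_{i+1}\|^2\ge\frac{N_i}2\cdot\frac{g_i^2\|\xi_i\|^2}{4N_i^2}\ge\frac{\Gamma^2}{32N_iN_{i+1}}\|\xi_i\|^2 .$$

After module $q$, this procedure has defined a single plant consistent with all answers. The policy is deterministic, so it repeats the same run on that plant. Lemma 2 and $J\ge N_{q+1}\|\xi_{q+1}\|^2$ now give
$$\frac{J}{V_0(1)}\ge\frac14\prod_{i=1}^q\frac{\Gamma^2}{32N_i^2}\ge\frac14\prod_{i=1}^q\frac{\gamma'^2}{W^{2-2^{1-i}}}=\frac14\Psi(\gamma',W),$$
where the second inequality uses $14^2\cdot32\cdot17^2\le1350^2$. ∎

This loss is a finite-time effect, since it is incurred within $7N_q\le\gamma/2$ samples. Theorem 2.iii uses a single, damped module and is proved in the appendix.

**Remark 1.** The lower bounds persist if the policy may make additional queries before $x_0$ is revealed, provided their number does not depend on the dimension. Answer those queries with zero. Then place the hard plant on subspaces orthogonal to all submitted vectors, and set $A_k$ and $B_k$ to zero on the complements.

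## V. Model Predictive Control - Attaining the Bounds

The controller maintains a predicted trajectory that satisfies the dynamics only approximately. Each residual is passed to a solver whose running time matches the time left before that residual affects the plant. Within a solve, the stage at distance $j$ receives a share of the queries proportional to $1/(j+1)$.

### A. Multirate Solver

Fix $s$ and consider the first $N$ block rows of $G_sz=r$, written as $E_jz=r_{s+j}$ for $0\le j<N$. Let $\Pi_j$ be the orthogonal projection onto the blocks $z_{s+j-1}$ and $z_{s+j}$, or onto $z_s$ if $j=0$. Then
$$E_j=E_j\Pi_j,\qquad\|E_j\|\le3,\qquad\sum_j\Pi_j\preceq2I.$$

Given positive integers $\ell_j$, the solver runs in an artificial time $\sigma\in[0,1)$. Row $j$ divides this interval into $\ell_j$ equal periods and starts from $a_j^0=0$ and $y_j^0=0$. During its $\nu$-th period, it holds the vector
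$$c_j=a_j^{\nu-1}-\tfrac19E_j^\top\big(y_j^{\nu-1}+E_ja_j^{\nu-1}-r_{s+j}\big).$$
At every $\sigma$, the iterate is
$$z(\sigma)=\Big(I+\sum_j\ell_j\Pi_j\Big)^{-1}\sum_j\ell_jc_j(\sigma),\tag{11}$$
where the inverted matrix is diagonal.

At the end of its $\nu$-th period, row $j$ sets $a_j^\nu$ to the mean of $\Pi_jz(\sigma)$ over that period and updates
$$y_j^\nu=y_j^{\nu-1}+E_ja_j^\nu-r_{s+j}.$$
The output is $\bar z=\int_0^1z(\sigma)\,d\sigma$.

All functions of $\sigma$ are piecewise constant, so this is a finite algorithm, and it is linear in $r$. Row $j\ge1$ uses at most $2\ell_j$ queries, and row $0$ uses none. The following estimate is in the spirit of [14].

**Lemma 3.** *Under Assumption 1, the output satisfies*
$$\|\bar z\|\le2\phi_s(r),\qquad\sum_j\ell_j^2\|r_{s+j}-E_j\bar z\|^2\le25\,\phi_s(r)^2 .$$

*Proof.* Let $z^\star$ be the minimizer in (2), restricted to its first $N$ blocks. It satisfies all $N$ rows. By (11),
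$$\langle z,z-z^\star\rangle=\sum_j\ell_j\big\langle c_j-\Pi_jz,\ \Pi_j(z-z^\star)\big\rangle .$$
The $j$-th term is concave in $\Pi_jz$. By Jensen's inequality, its integral over the $\nu$-th period of row $j$ is at most $\langle c_j-a_j^\nu,d^\nu\rangle$, where $d^\nu=a_j^\nu-\Pi_jz^\star$.

Let $Q=I-\frac19E_j^\top E_j$, so that $0\preceq Q\preceq I$, and write $\|d\|_Q^2=d^\top Qd$. Since $E_jd^\nu=y_j^\nu-y_j^{\nu-1}$,
$$c_j-a_j^\nu=Q(d^{\nu-1}-d^\nu)-\tfrac19E_j^\top y_j^\nu .$$
Taking the inner product with $d^\nu$ gives
$$\langle c_j-a_j^\nu,d^\nu\rangle\le\tfrac12\big(\|d^{\nu-1}\|_Q^2-\|d^\nu\|_Q^2\big)+\tfrac1{18}\big(\|y_j^{\nu-1}\|^2-\|y_j^\nu\|^2\big).$$

Sum over $\nu$ and $j$, and use $y_j^{\ell_j}=\ell_j(E_j\bar z-r_{s+j})$. Applying Jensen's inequality to the left-hand side as well yields
$$\|\bar z\|^2-\|\bar z\|\|z^\star\|+\tfrac1{18}\sum_j\ell_j^2\|E_j\bar z-r_{s+j}\|^2\le\tfrac12\sum_j\|\Pi_jz^\star\|^2\le\|z^\star\|^2 .$$
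Dropping the sum on the left shows that $\|\bar z\|\le2\|z^\star\|$. The first two terms together are at least $-\|z^\star\|^2/4$, which gives the second claim. ∎

### B. Multirate MPC

Let $\Lambda$ and $p$ be as in Theorem 3.i. In particular, $\Lambda\ge256$ and $p\ge9$. There are $p$ *levels* $\tau\in\{1,2,4,\dots,\Lambda\}$. A *job* $(\tau,s)$, with $s\in\tau\mathbb N$, receives data $r$ supported on the times $s,\dots,s+\tau-1$. With $S=\Lambda\tau$ and $h=\lfloor\sqrt S\rfloor\ge\tau$, it performs three steps.

1. Run the solver with $N=2h$ and $\ell_j=\lceil S/(j+1)\rceil$.
2. Set $z_{s+j}=\chi_j\bar z_{s+j}$ for $0\le j<2h$, where $\chi_j=\min\{1,(2h-1-j)/h\}$, and set $z$ to zero elsewhere. Then replace the state component of $z_s$ by $r_s$.
3. Return the correction $z$ and the residual $r'=r-G_sz$.

**Lemma 4.** *Under Assumption 1, a job is linear in its data and uses at most $2pS$ queries. Its residual is supported on $s+1,\dots,s+2h-1$, and*
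$$\|z\|\le4\phi_s(r),\qquad\Big(\sum_{j\ge1}\frac{S^2}{(j+1)^2}\|r'_{s+j}\|^2\Big)^{1/2}\le14\,\phi_s(r).\tag{12}$$

*Proof.* Linearity is immediate. The number of queries is at most
$$\sum_{j=1}^{2h-1}(2\ell_j+1)\le2S\log(2h)+6h\le S(2p\log2+3)\le2pS .$$

Write $\phi=\phi_s(r)$ and $\eta_j=r_{s+j}-E_j\bar z$. Lemma 3 gives $S\|\eta_0\|\le5\phi$, so $\|z\|\le2\phi+5\phi/S\le4\phi$.

The replacement in step 2 makes $r'_s=0$, and $\chi_{2h-1}=0$ gives the other end of the support. For $1\le j<2h$, we have $\chi_{j-1}r_{s+j}=r_{s+j}$, and hence
$$r'_{s+j}=\chi_{j-1}\eta_j+(\chi_{j-1}-\chi_j)\bar x_{s+j}+\begin{cases}A_s\eta_0,&j=1,\\0,&j>1,\end{cases}$$
where $\bar x$ is the state component of $\bar z$.

In the weighted norm of (12), the first term contributes at most $5\phi$. The second is nonzero only for $j\ge h$ and contributes at most $S\|\bar z\|/(h(h+1))\le4\phi$. The third contributes at most $S\|\eta_0\|\le5\phi$. ∎

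The controller stores a plan $\hat z=(\hat x,\hat u)$. The plan and all job data are initially zero. It follows four rules.

- **Measurement**: At time $t$, add $w_t=x_t-A_{t-1}x_{t-1}-B_{t-1}u_{t-1}$, with $w_0=x_0$, to the data of job $(1,t)$.
- **Execution**: Run job $(\tau,s)$ during the samples $s-\tau+1,\dots,s$, with at most $2p\Lambda$ queries in each. Jobs that would begin before time zero have no data and are skipped.
- **Handover**: When job $(\tau,s)$ ends, add its correction to $\hat z$. Add each residual entry $r'_{s+j}$ to the data of job $(\tau',s')$, where $\tau'$ is the power of two with $2\tau'\le j+1<4\tau'$, and $s'=\tau'\lfloor(s+j)/\tau'\rfloor$.
- **Input**: Once all jobs with $s=t$ have ended, apply $u_t=\hat u_t$.

The handover satisfies
$$\tau'\le h\le\sqrt{\Lambda\tau}\le\Lambda,\qquad s+\tau'\le s'<s+2\Lambda,\tag{13}$$
where the lower bound on $s'$ follows from $s'\ge s+j-\tau'+1$. Thus the receiving level exists, and the receiving job starts only after sample $s$.

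Each level runs one job at a time, so the budget is at most $2p^2\Lambda+1\le3p^2\Lambda$. The policy looks at most $3\Lambda$ stages ahead and does not use the value of $\gamma$.

### C. Suboptimality Gap

*Proof of Theorem 3.i.* We first show that the plant follows the plan. Each handover preserves the identity
$$G_0\hat z+(\text{sum of the data of unfinished jobs})=(w_0,\dots,w_t,0,0,\dots).$$
When $u_t$ is applied, every unfinished job has $s>t$. Its data and its later correction are therefore supported after time $t$. Hence $(G_0\hat z)_k=w_k$ for $k\le t$, and $\hat z_0,\dots,\hat z_t$ never change again. It follows that $x_t=\hat x_t$, and that the closed-loop trajectory is the sum of all corrections.

By linearity, each contribution to a job's data can be followed separately. Call such a contribution $(\tau,s,r)$ a *piece*. The disturbance $w_t$ creates a root piece at $(1,t)$. The children of a piece are the parts of its residual that are sent to different jobs. Since start times strictly increase along each branch, only finitely many pieces affect any given time.

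The entries that a piece sends to level $\tau'$ occupy at most $2\tau'$ consecutive times. A piece therefore has at most three children per level, and at most $3p$ children $(\tau_c,s_c,r^c)$ in total. Since $j+1<4\tau_c$ on the support of $r^c$, (12) gives
$$\sum_c\frac{\|r^c\|^2}{\tau_c^2}\le\Big(\frac{56\,\phi_s(r)}{\Lambda\tau}\Big)^2 .$$
By (2) and the Cauchy–Schwarz inequality,
$$\sum_c\frac{\phi_{s_c}(r^c)}{\tau_c}\le\theta\,\frac{\phi_s(r)}\tau,\qquad\theta:=\frac{100\sqrt p\,\gamma}\Lambda\le\frac12.\tag{14}$$

Consider the $q$-th generation descending from $w_t$. By (14), the sum of $\phi_s(r)/\tau$ over this generation is at most $\theta^q\sqrt{V_t(w_t)}$. By (13) and induction, each of its pieces has $\tau\le\Lambda^{1-2^{-q}}$. Lemma 4 then shows that the norms of its corrections add up to at most
$$4\,\theta^q\Lambda^{1-2^{-q}}\sqrt{V_t(w_t)}.\tag{15}$$

Write $\theta^q=2^{-q}(2\theta)^q$, sum over $q$, and use (3). The complete response to $w_t$ then has norm at most
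$$8\sqrt{V_t(w_t)}\ \sup_q\,(2\theta)^q\Lambda^{1-2^{-q}}=8\sqrt{\Psi(200\sqrt p\,\gamma,\Lambda)\,V_t(w_t)}.\tag{16}$$
Without disturbances, $w_0=x_0$ is the only nonzero root, and (5) follows.

Finally, by (13), generation $q$ affects time $k$ only if $k<t+2\Lambda(q+1)$. Summing (15) over these $q$, with $\theta\le1/2$, bounds the contribution of $w_t$ to $x_k$ by $16\Lambda\gamma\,2^{-(k-t)/(2\Lambda)}\|w_t\|$. Summing over $t$ proves (6). ∎

**Remark 2.** Suppose that the $w_t$ are independent, with zero mean and summable second moments. Their responses are then orthogonal in expectation, and (16) gives
$$\mathbb E J\le64\,\Psi(200\sqrt p\,\gamma,\Lambda)\sum_t\mathbb E\,V_t(w_t).$$
The sum is the optimal expected cost, so the ratio in (5) also holds under such process noise.

For large budgets, the hierarchy is unnecessary. Theorem 3.ii is attained by a cold-started Chebyshev iteration whose horizon and iteration count are both of order $\sqrt W$. The proof is given in the appendix.

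## VI. Conclusions

We have characterized the tradeoff between model evaluations per sample and closed-loop cost for deterministic first-order policies on the time-varying linear-quadratic class $\mathcal P(\gamma)$. The bounds give the exact exponent of the minimax cost ratio for every budget $\gamma^\beta$ with $\beta>1$. Up to logarithmic factors, stabilization takes $\gamma$ queries per sample and near-optimality takes $\gamma^2$. Between these thresholds, the optimal exponent is attained by allocating queries harmonically along the horizon and running solves on dyadic time scales.

The constants have not been optimized, and a factor $\log^3W$ in the budget separates the two bounds of Theorem 1.i. Only the stabilization lower bound is proved for time-invariant plants, whose cost tradeoff may be more favorable. Randomized policies, active constraints and nonlinear dynamics are not covered.

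## Appendix

### Proof of Theorem 2.iii

Let $N=\lfloor\sqrt W\rfloor+1$, choose $g=2^L\in(\gamma/12,\gamma/6]$, and set $\vartheta=1-1/g$. The plant has $N$ lines. Stage $0$ places the scalar $(x_0+u_0)/\sqrt N$ on each of them. Line $j$ is multiplied by $\vartheta$ in stages $1,\dots,j-1$. Stage $j$ maps its content $a$ to $(a/g)e_1+D_{\epsilon_j}u$. The result is doubled $L$ times and then mapped to zero. Dimensions are padded as in Section IV.

To verify (2), use zero inputs. Let a line receive forcing of norm $\varrho$, including its share of $x_0$. Its contents before the gate have $\ell^2$ norm at most $\varrho/(1-\vartheta)=g\varrho$, so the gate passes on a vector of norm at most $\varrho$. As in Lemma 2, the later states cost at most $12g^2\varrho^2$. The values $\varrho^2$ sum to at most $2\|r\|^2$. The total cost is therefore at most $(1+26g^2)\|r\|^2\le\gamma^2\|r\|^2$, and the plant lies in $\mathcal P(\gamma)$.

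Let $\kappa^2=\sum_{l=0}^L4^l\in[g^2,2g^2]$, and define
$$f(\epsilon)=\min_u\big(\|u\|^2+\kappa^2\|e_1+D_\epsilon u\|^2\big)=e_1^\top\big(M_\epsilon M_\epsilon^\top+\kappa^{-2}I\big)^{-1}e_1 .$$
The optimal cost from time $1$ is $P(x_0+u_0)^2$, where
$$P=\frac1N\sum_{j=1}^N\Big(\sum_{l=0}^{j-1}\vartheta^{2l}+\frac{\vartheta^{2(j-1)}}{g^2}f(\epsilon_j)\Big)\le\gamma^2 .$$

The matrix $K=M_0M_0^\top+\kappa^{-2}I$ is a shifted path Laplacian, and $M_1M_1^\top=M_0M_0^\top+e_Ne_N^\top$. By the Sherman–Morrison formula,
$$f(0)-f(1)=\frac{(K^{-1})_{1N}^2}{1+(K^{-1})_{NN}}.$$
Rows $2,\dots,N$ of $Ky=e_1$ show that $y_i$ is proportional to $\cosh(\alpha(N+\frac12-i))$, where $\alpha>0$ solves $2\cosh\alpha=2+\kappa^{-2}$. In particular, $\alpha\le1/\kappa\le1/g$. Since $y_1\ge1/K_{11}\ge1/2$, we obtain $y_N\ge e^{-N/g}/2$. Together with $(K^{-1})_{NN}\le\kappa^2$, this gives
$$f(0)-f(1)\ge\frac{e^{-2N/g}}{12g^2}.$$
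Because $\vartheta\ge e^{-2/g}$ and $N\le ge^{N/g}$, changing one $\epsilon_j$ changes $P$ by at least
$$\Delta:=\frac{e^{-7N/g}}{12g^5}.$$

Set $x_0=1$ and answer the queries at time $0$ as in the proof of Theorem 2.ii. Since $W<N^2$, some gate receives fewer than $N$ queries. There are therefore two plants, differing only in the type of that gate, on which the policy applies the same $u_0$.

On each of them, $V_0(1)=1+P/(1+P)\le2$ and
$$\mathcal R^\mu(1)\ge\Big(u_0+\frac P{1+P}\Big)^2 .$$
The two values of $P/(1+P)$ differ by at least $\Delta/(1+\gamma^2)^2$. On one of the plants, consequently,
$$\frac{\mathcal R^\mu(1)}{V_0(1)}\ge\frac{\Delta^2}{8(1+\gamma^2)^4}\ge\gamma^{-C}e^{-C\sqrt W/\gamma}.\qquad∎$$

### Proof of Theorem 3.ii

The standard Chebyshev estimate provides a polynomial $\pi$ of degree $N-1$ such that, for all $\lambda\in[\gamma^{-2},16]$,
$$|1-\lambda\pi(\lambda)|\le2\Big(\frac{4\gamma-1}{4\gamma+1}\Big)^N\le2e^{-N/(2\gamma)}=:\varepsilon .$$

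At time $t$, let $H=G_tG_t^\top$ and $r=(x_t,0,0,\dots)$, and apply the first input of $z=G_t^\top\pi(H)r$. Since $H$ is block tridiagonal, all vectors involved are supported on the first $N$ stages. The computation thus takes at most $2N^2\le W$ queries.

The optimal trajectory is $z^\star=G_t^\top H^{-1}r$, and hence
$$\|u_t-\mu_t^\star(x_t)\|^2\le\|z-z^\star\|^2\le\varepsilon^2r^\top H^{-1}r\le\varepsilon^2\gamma^2\|x_t\|^2 .$$

Write $V_{t+1}(x)=x^\top P_{t+1}x$. The function $u\mapsto\|x_t\|^2+\|u\|^2+V_{t+1}(A_tx_t+B_tu)$ has minimum $V_t(x_t)$ at $\mu_t^\star(x_t)$. Its quadratic part is $I+B_t^\top P_{t+1}B_t\preceq5\gamma^2I$. Since $5\gamma^4\varepsilon^2=\delta$, it follows that
$$\|x_t\|^2+\|u_t\|^2+V_{t+1}(x_{t+1})\le V_t(x_t)+\delta\|x_t\|^2 .$$
Summing over $t<T$ and letting $T\to\infty$ gives $(1-\delta)J\le V_0(x_0)$. For $\delta\le1/2$, this implies $\mathcal R^\mu(x_0)\le2\delta V_0(x_0)$. ∎
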